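# Gradients of tree tensor networks for weakly coupled spin chains turn from vanishing to exploding upon cooling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The absence of barren plateaus for tree tensor network states (TTNS) and the multiscale entanglement renormalization ansatz (MERA) was established for Haar-random tensors, which have vanishing energy density. We ask how the gradients behave lower in the energy landscape, and weight the Haar measure with $e^{-\beta E}$. All tensors vary independently, and the site dimension equals the bond dimension $\chi$. For TTNS and MERA in any spatial dimension and bounded finite-range interactions, we prove that, for $\beta$ below a size-independent threshold, every gradient variance equals its Haar value up to a factor $e^{O(\beta)}$. The known exponential decay in the layer index thus persists with an unchanged rate. Further cooling can reverse it. Consider one-dimensional TTNS and translation-invariant open chains, consisting of a single-site term with a unique ground state and finite-range couplings of strength $J$. For every branching ratio and every $\chi\ge2$, we prove that the layer-averaged variance *grows* exponentially in the layer index whenever $\beta_1\le\beta\le 1/J$, where $\beta_1$ is independent of $J$ and the system size. Most high-layer bonds are then exponentially close to pure. The TTNS landscape of a weakly coupled chain therefore has a transition at finite temperature.

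## I. Introduction

Variational quantum algorithms look for ground states by following measured energy gradients. In deep unstructured circuits, these gradients are exponentially small in the system size, which is known as a barren plateau [1]. Hierarchical tensor network states (TNS), namely TTNS [2] and MERA [3], avoid this problem. Following results for local cost functions [4,5], Miao and Barthel [6,7] treated extensive Hamiltonians

$$H=\sum_{i=1}^L h_i,\qquad \operatorname{Tr}h_i=0, \tag{1}$$

with finite-range terms. For Haar-random tensors, they found that the gradient variance in layer $\tau$ scales as $(b\eta)^\tau$, to leading order independently of $L$. Here $b$ is the branching ratio, and $\eta<1/b$ is an eigenvalue of a doubled layer-transition channel. For binary one-dimensional (1D) TTNS, $\eta=\chi/(1+\chi^2)$.

This describes the starting point of an optimization. Haar-random TNS have energy density $O(L^{-1/2})$ [8], and a successful optimizer leaves that part of the landscape. In this work, we ask whether the layer scaling is a property of the network or only of its high-energy configurations. With $E=\langle\Psi|H|\Psi\rangle$ and the Haar measure $\mathrm dU$ of all tensors, we study the ensemble

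$$\langle\phi\rangle_\beta=\frac{\int \mathrm dU\,\phi\, e^{-\beta E}}{\int \mathrm dU\,e^{-\beta E}},\qquad\beta\ge0 . \tag{2}$$

It maximizes the entropy at given mean energy, and it is the stationary distribution of Riemannian gradient flow with isotropic white noise. The temperature refers to the tensors. Each sample is a pure state.

Recent work has addressed non-uniform circuit initializations [9], local minima of matrix product states [10], and mixing times for Gibbs measures on manifolds [11]. On the full Hilbert space, Eq. (2) is the ensemble of Brody and Hughston [12], whose fixed-energy version shows eigenstate condensation [13]. Random tree networks have transitions driven by the bond dimension, by measurements, or by the variance of the tensor entries [14–16]. Classical neural networks pass from vanishing to exploding gradients when the weight variance is increased [17]. To our knowledge, the layer scaling of TNS gradients has not been studied at nonzero energy density. In our setting, the tensors remain exactly isometric and only $\beta$ changes.

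There are two main results.

1. For TTNS and MERA with bounded finite-range interactions and small $\beta$, each gradient variance is within a constant factor of its Haar value (Theorem 1).
2. For 1D TTNS and weakly coupled chains whose single-site term has a unique ground state, there is a range of larger $\beta$ in which the layer-averaged variance grows exponentially in $\tau$ (Theorem 2).

The first proof bounds renormalized interactions by their extreme eigenvalues. This releases the tensors of one causal cone from the Gibbs weight, at a cost that is summable over layers. Its induction is modeled on those for the Lovász local lemma and lattice gases [18,19]. The second result has an entropic origin. An isometry must pass the entropy of its input on to its outputs. At low temperatures, the subtrees prefer pure inputs, and accommodating a mixed one requires fine-tuned tensors in every layer. We quantify this with an estimate of Graczyk and Sawyer [20].

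## II. Riemannian TNS gradients at finite temperature

Let $\Lambda_0,\dots,\Lambda_T$ be hypercubic boxes or tori with site dimension $\chi\ge2$, where $\Lambda_0$ is the physical lattice. Each site of $\Lambda_\tau$ is subdivided into a cube of $b\ge2$ children in $\Lambda_{\tau-1}$.

Layer $\tau$ is an isometry $W_\tau$. It first maps each site to its children with a tensor $V=U(\mathbb 1\otimes|0\rangle)$, where $U\in \mathrm U(\chi^b)$. In a MERA, it then applies a bounded-depth circuit of bounded-range unitary disentanglers. The state is $|\Psi\rangle=W_1\cdots W_T|0\cdots0\rangle$. The network is heterogeneous: every tensor $v$ has its own unitary $U_v\in\mathrm U(N_v)$.

The terms $h_i$ have bounded norm and range. In Secs. II and III, positive constants $c,C$ and the word "bounded" refer only to these bounds, $\chi$, $b$, and the spatial dimension. They never depend on $L$, $T$, or $\tau$.

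Let $g_v$ be the Riemannian gradient of $E$ with respect to $U_v$, in the metric $\operatorname{Re}\operatorname{Tr}(A^\dagger B)$. Its mean vanishes because $E$ is even in $U_v$. With the normalization of Ref. [6], its variance is

$$G_v(\beta)=\frac1{N_v}\big\langle\operatorname{Tr}(g_v^\dagger g_v)\big\rangle_\beta . \tag{3}$$

We write $G_\tau(\beta)$ for the average over the tensors of layer $\tau$. Such a tensor affects $O(b^\tau)$ terms of $H$. Integration by parts, with the Laplacian $\nabla_v^2$, hence gives

$$\beta N_vG_v(\beta)=\langle\nabla_v^2E\rangle_\beta\le Cb^\tau . \tag{4}$$

For a physical operator $O$, let $O^{(\tau)}=(W_1\cdots W_\tau)^\dagger O\,W_1\cdots W_\tau$. Each layer widens supports by a bounded amount and then shrinks distances by a factor of at least two. The causal cone of a set of bounded diameter therefore stays within a bounded distance of the ancestors of that set.

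For $x\in\Lambda_\tau$, let $h_x=\sum_i h_i^{(\tau)}$, summed over the physical descendants $i$ of $x$. This operator acts on a bounded neighborhood of $x$. We denote extreme eigenvalues by $\min$ and $\max$, and their difference by $\operatorname{osc}$. Compression by an isometry does not enlarge the spectral range, so

$$\sum_{y}\min h_y\le\min h_x\le\max h_x\le\sum_{y}\max h_y , \tag{5}$$

where $y$ runs over the children of $x$.

## III. Hierarchical TNS at high temperatures

Define $\bar\eta=(\chi^{b+1}-1)/(\chi^{2b}-1)$. Then $b\bar\eta<b\chi^{1-b}\le1$.

**Theorem 1** (Stability of Haar variances). *For the TTNS, MERA, and Hamiltonians of Sec. II, there are constants $\beta_0,C>0$ such that, for $0\le\beta\le\beta_0$ and every tensor $v$,*

$$e^{-C\beta}G_v(0)\le G_v(\beta)\le e^{C\beta}G_v(0). \tag{6}$$

*Moreover, $G_v(0)\le C(b\bar\eta)^\tau$ for $v$ in layer $\tau$.*

The factor in Eq. (6) does not depend on $\tau$. The decay factors $b\eta$ of Refs. [6,7] thus remain exact on a whole interval of temperatures.

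For Hermitian $O$, put $\|O\|_2^2=\operatorname{Tr}O^2/\operatorname{Tr}\mathbb 1$. Decompose $O=\sum_AO_A$ orthogonally, where $O_A$ is the identity outside the site set $A$ and has zero partial trace over each site of $A$. We use two kinds of *test functions of level $\tau$*:

- $\|(O^{(\tau)})_A\|_2^2$, where $O$ is a partial sum of the terms $h_i$ and $\emptyset\ne A\subseteq\Lambda_\tau$;
- $\operatorname{Tr}(g_v^\dagger g_v)$ for $v$ in layer $\tau$, in which case we set $O=H$.

Test functions of level zero are constant.

**Lemma 1.** *Let $\phi$ be a test function of level $\tau\ge1$.*

*(a) Let $\mathcal T$ be the set of tensors in layers $\ge\tau$ on which $\phi$ depends. Let $\mathcal C$ be the set of sites $x$ for which a tensor of $\mathcal T$ enters $h_x$. Then $\mathcal C$ has boundedly many sites in each $\Lambda_t$ with $t\ge\tau$, and none below.*

*(b) The Haar average of $\phi$ over $\mathcal T$ is a linear combination of test functions of level $\tau-1$ with constant nonnegative coefficients.*

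*(c) For every $t\geq 0$ and $x\in\Lambda_t$,*

$$\sum_{A\ne\emptyset}\big\langle\|(h_x)_A\|_2^2\big\rangle_0\le C(b\bar\eta)^t . \tag{7}$$

*Proof.* (a) Only terms $h_i^{(\tau-1)}$ located near $A$ or $v$ contribute to $\phi$. So $\mathcal T$ lies in the causal cone of a set of bounded diameter. If the cone of a physical descendant of $x$ meets $\mathcal T$ at or below the layer of $x$, then $x$ is within a bounded distance of the ancestors of that set.

(b) We may average over all tensors in layers $\ge\tau$. The result is a nonnegative quadratic form in $O^{(\tau-1)}$ that vanishes on the identity. Each site of $\Lambda_{\tau-1}$ is an output leg of a tensor in layer $\tau$. That tensor can absorb a single-site unitary without changing the Haar measure or any gradient norm. The form is therefore invariant under single-site unitaries.

The operator spaces labeled by different sets $A$ are inequivalent irreducible representations of this group. By Schur's lemma, the form equals $\sum_{A\neq\emptyset}c_A\|(O^{(\tau-1)})_A\|_2^2$ with $c_A\ge0$.

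(c) For one Haar-random isometry $V$ and traceless $X$, the first two Haar moments give

$$\langle V^\dagger XV\rangle_0=0,\qquad \big\langle\|V^\dagger XV\|_2^2\big\rangle_0=\bar\eta\|X\|_2^2 .$$

The quadratic form for all isometries of a layer is the tensor product of these forms. Its eigenvalues on traceless operators are hence at most $\bar\eta$. Disentanglers preserve traces and norms, so each layer multiplies the mean squared norm of the traceless part by at most $\bar\eta$. Initially, the $b^t$ terms have a sum of squared norm at most $Cb^t$, because terms with disjoint supports are orthogonal. ∎

*Proof of Theorem 1.* The gradient $g_v$ is a bounded linear function of the traceless parts of boundedly many $h_y$ with $y\in\Lambda_{\tau-1}$. Equation (7) then gives the bound on $G_v(0)$.

For Eq. (6), we enlarge the class of measures. A *cut* is a set $\mathcal S$ of sites that contains exactly one ancestor of each physical site, where a site counts as its own ancestor. Call a probability measure *admissible* if

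$$\mathrm d\nu\propto e^{-\beta\mathcal E}\,\mathrm dU,\qquad \mathcal E=\sum_{x\in\mathcal S}e_x,\qquad \min h_x\le e_x\le\max h_x, \tag{8}$$

for some cut, where $e_x$ depends only on the tensors that enter $h_x$. The measure (2) is admissible, with $\mathcal S=\Lambda_T$ and $e_x=\langle0\cdots0|h_x|0\cdots0\rangle$.

Fix an admissible $\nu$ and a test function $\phi$ of level $\tau\ge1$. Repeatedly replace sites of the cut that lie in $\mathcal C$ by their children, until none is left. Let $\mathcal N$ be the set of new sites in the resulting cut. It has boundedly many sites in each $\Lambda_t$ with $t\ge\tau-1$, and none below.

Define $\mathcal E^-$ and $\mathcal E^+$ by setting $e_y=\min h_y$ and $e_y=\max h_y$ on $\mathcal N$, respectively, and keeping the other $e_x$. The associated measures $\nu^\mp$ are admissible, and their densities do not depend on $\mathcal T$. By Eq. (5),

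$$\mathcal E^-\le\mathcal E\le\mathcal E^+=\mathcal E^-+\Gamma,\qquad \Gamma=\sum_{y\in\mathcal N}\operatorname{osc}h_y .$$

Use these bounds in the numerator and denominator of $\nu(\phi)$. The ratio of the two normalizations is $\nu^-(e^{-\beta\Gamma})\ge e^{-\beta\nu^-(\Gamma)}$, by Jensen's inequality. As $\phi\geq0$, we obtain

$$e^{-\beta\nu^-(\Gamma)}\,\nu^+(\phi)\le\nu(\phi)\le e^{\beta\nu^-(\Gamma)}\,\nu^-(\phi). \tag{9}$$

Suppose that the $\nu^-$ average of every test function is at most $e$ times its Haar average. Since each $h_y$ has bounded support, Eq. (7) and the Cauchy–Schwarz inequality give $\nu^-(\Gamma)\le C_0(b\bar\eta)^{\tau/2}$ for a constant $C_0$. Put

$$\omega_\tau=C_0\beta\sum_{t=1}^\tau(b\bar\eta)^{t/2},$$

and choose $\beta_0$ such that $\omega_\infty\le1$ for $\beta\le\beta_0$. We claim that all admissible measures and all test functions of level $\tau$ obey

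$$e^{-\omega_\tau}\langle\phi\rangle_0\le\nu(\phi)\le e^{\omega_\tau}\langle\phi\rangle_0 . \tag{10}$$

We use downward induction on $|\mathcal S|\le L$ and, for fixed $\nu$, upward induction on $\tau$. Level zero is trivial. For $\tau\ge1$, there are two cases.

- If $\mathcal N\ne\emptyset$, the new cut is larger, so Eq. (10) holds for $\nu^\pm$ at all levels. In particular, $\beta\nu^-(\Gamma)\le\omega_\tau-\omega_{\tau-1}$.
- If $\mathcal N=\emptyset$, as is always the case for $|\mathcal S|=L$, then $\Gamma=0$ and $\nu^\pm=\nu$. Equation (10) holds for this measure at level $\tau-1$.

In both cases, the tensors in $\mathcal T$ are Haar distributed under $\nu^\pm$ and independent of the others. Lemma 1(b) shows that $\nu^\pm(\phi)$ is within a factor $e^{\omega_{\tau-1}}$ of $\langle\phi\rangle_0$. Equation (9) completes the induction, and Eq. (10) contains Eq. (6). ∎

These ensembles do reach nonzero energy densities, and the total gradient stays extensive at every fixed temperature.

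**Corollary 1.** *Suppose that the Haar variances of layer one sum to at least $c_0L$, with $c_0>0$. Then, for all $\beta>0$ and a constant $c$ that also depends on $c_0$,*

$$\langle E\rangle_\beta\le-cL\min(\beta,1),\qquad \sum_vG_v(\beta)\ge\frac{cL}{(1+\beta)^2}.$$

*Proof.* Divide layer one into boundedly many classes, such that no $h_i$ has two tensors of one class in its causal cone. Given all tensors outside a class, those in the class are independent, and $E$ is a sum of functions of one tensor each.

These functions have bounded oscillation and lie in a fixed finite-dimensional space. For $\beta\le\beta_0$, equivalence of norms bounds each conditional variance below by $c\sup_{U_v}\operatorname{Tr}(g_v^\dagger g_v)$. Choosing the best class and using Theorem 1 gives $\operatorname{Var}_\beta E\ge cL$.

The first claim follows from $\langle E\rangle_0=0$ and $\partial_\beta\langle E\rangle_\beta=-\operatorname{Var}_\beta E$. For the second, the relative entropy of the ensemble (2) with respect to the Haar measure is

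$$\int_0^\beta t\operatorname{Var}_t(E)\,\mathrm dt\ge cL\min(\beta,1)^2 .$$

The logarithmic Sobolev inequality on the unitary groups tensorizes [21] and bounds this entropy by $C\beta^2\sum_vG_v(\beta)$. ∎

## IV. Tree tensor network states at low temperatures

We now consider 1D TTNS and open chains with

$$H=\sum_if_i+\sum_iw_i . \tag{11}$$

The $f_i$ are copies of a single-site operator $f$ whose lowest eigenvalue is nondegenerate, with gap $\Delta>0$. The $w_i$ are translates of an arbitrary Hermitian operator $w$ on $\ell+1\ge2$ consecutive sites. The terms crossing any link of the chain have total norm at most $J:=\ell\|w\|$. Examples with small $J$ are Ising and Heisenberg chains in a strong field.

Let $\rho_x$ be the reduced state of site $x\in\Lambda_\tau$ in $W_{\tau+1}\cdots W_T|0\cdots0\rangle$. Its spectrum is the entanglement spectrum of the physical block below $x$.

**Theorem 2** (Exploding gradients). *Fix $b,\chi\ge2$, the operator $f$, and $\delta\in(0,1/2]$. There are $\beta_1,c>0$ and $\lambda>1$, depending only on these data, such that the following holds for the chain (11) whenever $\beta\ge\beta_1$, $\beta J\le1$, and $1\le\tau\le T$.*

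*(a) The expected fraction of sites $x\in\Lambda_\tau$ with $\|\rho_x\|\le1-\lambda^{-\tau}$ is at most $\delta$.*

*(b) The layer-averaged gradient variance obeys*

$$1+\beta^2G_\tau(\beta)\ge c\,\lambda^\tau . \tag{12}$$

For $J=0$, this covers all $\beta\ge\beta_1$. In the rest of this section, $\beta\ge1$ and $\beta J\le1$. Constants $c,C$, including those implied by $\asymp$, depend only on $b$, $\chi$, and $f$. We use the exponents

$$r=\chi-1,\qquad m=\chi^b-1-br,\qquad k=\frac m{b-1},\qquad q=\frac kr . \tag{13}$$

Here $m$ is the complex codimension of the product states among the pure states of $b$ sites. Since $q=\frac1{b-1}\sum_{i=1}^{b-1}(\chi^i-1)$, we have $r\le q<\chi^{b-1}$.

### Single-tensor integrals

For Hermitian $X$ on $\mathbb C^n$, with $n\in\{\chi,\chi^b\}$, and a state $\rho$ on $\mathbb C^\chi$, define

$$\zeta_X(\rho)=\int\mathrm dV\,e^{-\operatorname{Tr}(XV\rho V^\dagger)}, \tag{14}$$

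where $V:\mathbb C^\chi\to\mathbb C^n$ is a Haar-random isometry. This function is convex and unitarily invariant, and hence monotone under majorization.

Let $p_0\ge\dots\ge p_r$ be the eigenvalues of $\rho$, and set $p_j=0$ for $j>r$. For $0\le\epsilon\le1/4$, we write $\zeta_X(\epsilon)$ for the value at $\operatorname{diag}(1-\epsilon,\epsilon,0,\dots,0)$. For $0<t\le1/\chi$, let $\sigma_t=\operatorname{diag}(1-rt,t,\dots,t)$. Majorization shows that:

- $\zeta_X(\epsilon)$ is nonincreasing in $\epsilon$;
- $\zeta_X(\rho)\le\zeta_X(\epsilon)$ if $p_0\le1-\epsilon$;
- $\zeta_X(\rho)\ge\zeta_X(\sigma_t)$ if $p_0\ge1-t$.

Directly from the definition,

$$\zeta_X(\sigma_t)\ge e^{-rt\operatorname{osc}X}\zeta_X(0). \tag{15}$$

Write the eigenvalues of $X$ as $\min X+a_j$, with *gaps* $0=a_0\le a_1\le\dots\le a_{n-1}$. Equation (14) is a Harish-Chandra–Itzykson–Zuber integral. Theorem 3.1 of Graczyk and Sawyer [20] states that

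$$\zeta_X(\rho)\asymp\frac{e^{-\min X-\sum_jp_ja_j}}{\prod_{0\le i<j<n}\big[1+(p_i-p_j)(a_j-a_i)\big]}, \tag{16}$$

uniformly in both spectra, with constants depending only on $n$. In particular, for $0\le\epsilon\le1/4$,

$$\zeta_X(\epsilon)\asymp e^{-\min X-\epsilon a_1}\prod_{j\ge1}\frac1{1+a_j}\prod_{j\ge2}\frac1{1+\epsilon(a_j-a_1)} . \tag{17}$$

### Subtree partition functions

For $x\in\Lambda_\tau$, take the terms of $\beta H$ that lie entirely in the block below $x$ and renormalize them to site $x$. This gives a $\chi\times\chi$ matrix $Y_x$, with $Y_x=\beta f$ for physical sites.

Under the Haar measure, the $Y_x$ of a layer $\tau\ge1$ are independent, identically distributed, and unitarily invariant. The partition function of a subtree with input $\rho$ is thus

$$Z_\tau(\rho)=\big\langle e^{-\operatorname{Tr}(\rho Y_x)}\big\rangle_0=\big\langle\zeta_{Y_x}(\rho)\big\rangle_0 .$$

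It inherits the majorization properties of $\zeta$, and we use the same shorthand $Z_\tau(\epsilon)$.

Let $K_x=\sum_yY_y$ act on the $b$ children of $x$. Then $\|Y_x-V_x^\dagger K_xV_x\|\le(b-1)\beta J\le b$. Consequently,

$$Z_\tau(\rho)\asymp\big\langle\zeta_{K_x}(\rho)\big\rangle_0,\qquad Z_{\tau+1}(\rho)\asymp\int\mathrm dV\prod_{\alpha=1}^bZ_\tau(\rho^\alpha) \tag{18}$$

for $\tau\ge1$, where the $\rho^\alpha$ are the single-site marginals of $V\rho V^\dagger$.

We will show that $Z_\tau$ becomes sharply peaked at pure states. To avoid tracking the width of this peak, we normalize by

$$M_\tau=\sup_{0<t\le1/\chi}t^kZ_\tau(\sigma_t)\le Z_\tau(0).$$

**Lemma 2.** *Let $\tau\ge1$, and let $Y=Y_x$ for $x\in\Lambda_\tau$, with gaps $a_j$. For $0<t\le1/\chi$, full-rank $\rho$, and $u\ge1$,*

$$Z_{\tau+1}(\sigma_{t/2r})\ge ct^mZ_\tau(\sigma_t)^b,\qquad M_{\tau+1}\ge cM_\tau^b, \tag{19}$$

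$$Z_\tau(\rho)\le CM_\tau\,(p_1\cdots p_r)^{-q}, \tag{20}$$

$$\Big\langle\zeta_Y(0)\prod_{j=1}^r(u+a_j)^{-2q}\Big\rangle_0\le CM_\tau u^{-k}. \tag{21}$$

*Proof.* Product states form a smooth submanifold of real codimension $2m$. With probability at least $ct^m$, the vector $V|0\rangle$ therefore has fidelity at least $1-t/2$ with a product state. All marginals of $V\sigma_{t/2r}V^\dagger$ then have $p_0\ge(1-t/2)^2\ge1-t$. Equation (18) gives the first part of Eq. (19). The second follows from $k+m=bk$.

For Eq. (20), consider $K=K_x$, and let $a_j$ denote its gaps in this paragraph. One child contributes at least $\operatorname{osc}K/b$ to the spectral range. The top $\chi^{b-1}$ gaps are therefore at least that large, and their indices exceed $r$. In Eq. (16), retain the factors with $i=0$ and those that pair $1\le i\le r$ with one of these top gaps. Use $p_0\ge1/\chi$ and

$$1+p_0a_j\le[1+(p_0-p_j)a_j](1+p_ja_j),$$

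$$1+p_ia_j\le[1+p_i(a_j-a_i)](1+p_ia_i).$$

The exponential absorbs all resulting powers of $1+p_ia_i$. With $\bar p=(p_1\cdots p_r)^{1/r}\le1/\chi$, this yields

$$\zeta_K(\rho)\le C\zeta_K(0)\min\big\{1,(\bar p\operatorname{osc}K)^{-r\chi^{b-1}}\big\}. \tag{22}$$

For $z\ge\chi$, Eqs. (15) and (18) give

$$\big\langle\zeta_K(0)\,\mathbf 1_{\operatorname{osc}K\le z}\big\rangle_0\le CZ_\tau(\sigma_{1/z})\le CM_\tau z^k .$$

Split the average of Eq. (22) into dyadic ranges of $\operatorname{osc}K$. Since $0<k<r\chi^{b-1}$,

$$Z_\tau(\rho)\le CM_\tau\sum_{z=\chi,2\chi,4\chi,\dots}z^k\min\big\{1,(\bar pz)^{-r\chi^{b-1}}\big\}\le CM_\tau\bar p^{-k}.$$

This is Eq. (20).

For Eq. (21), fix $Y$ and consider the box of spectra

$$1\le4^{j+1}(u+a_j)\,p_j\le2,\qquad j=1,\dots,r .$$

These spectra are correctly ordered and satisfy $p_1\le1/u$ and $p_ja_j\le1$. For $1\le i<j$, the corresponding factor in the denominator of Eq. (16) is at most $1+p_ia_j\le2p_i/p_j$. On the box, therefore,

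$$\zeta_Y(\rho)\ge c\,\zeta_Y(0)\prod_{j=1}^rp_j^{2j-1-r}.$$

Integrate $\zeta_Y(\rho)$ against $\prod_{j=1}^rp_j^{2q+r-2j}\,\mathrm dp_j$ over all ordered spectra with $p_1\le1/u$. The box alone contributes at least $c\,\zeta_Y(0)\prod_j(u+a_j)^{-2q}$. By Eq. (20), the Haar average of the whole integral is at most

$$CM_\tau\prod_{j=1}^r\int_0^{1/u}p^{\,q+r-2j}\,\mathrm dp\le CM_\tau u^{-qr}.$$

The integrals converge because $q\ge r$. ∎

Next we control the weight away from pure states. Fix a parameter $R\ge m+r$, put $s=3R$, and define

$$I(Y)=\int_0^{1/4}\epsilon^{s-1}\zeta_Y(\epsilon)\,\mathrm d\epsilon,\qquad I_\tau=\int_0^{1/4}\epsilon^{s-1}Z_\tau(\epsilon)\,\mathrm d\epsilon .$$

Thus $I_\tau=\langle I(Y_x)\rangle_0$. Constants that may also depend on $R$ are written $C_R$ or $c_R$.

**Lemma 3** (Contraction). *For $\tau\ge1$, the ratio $\xi_\tau=I_\tau/M_\tau$ obeys*

$$\xi_{\tau+1}\le C_1R^{-m}(1+C_R\,\xi_\tau)^{b-1}\xi_\tau, \tag{23}$$

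*where $C_1$ is independent of $R$.*

*Proof.* Let $K$ be formed from independent matrices $Y^1,\dots,Y^b$ of layer $\tau$. At the cost of a factor $b$ in the average, we restrict to the event that $Y=Y^1$ has the smallest first gap $a_1$. This is then also the first gap of $K$.

Apply Eq. (17) to $K$. The levels in which only child one is excited reproduce the factors of $\zeta_Y(\epsilon)$. Those in which only child $\alpha\ge2$ is excited contribute at most $C\zeta_{Y^\alpha}(0)$. Each of the remaining $m$ gaps $\kappa$ has at least two excited children. Hence $\kappa-a_1\ge\kappa/2$, and this gap contributes at most $2\epsilon^{-1}(1+\kappa)^{-2}$.

Bound each such $1+\kappa$ below by the geometric mean of the numbers $1+a_j^\alpha$ of its excited children with $\alpha\ge2$. By symmetry, each of the $(b-1)r$ numbers receives the total exponent $m/[(b-1)r]=q$. Therefore,

$$\zeta_K(\epsilon)\le C\epsilon^{-m}\zeta_Y(\epsilon)\prod_{\alpha=2}^b\pi(Y^\alpha),\qquad \pi(Y')=\zeta_{Y'}(0)\prod_{j=1}^r(1+a_j')^{-2q}. \tag{24}$$

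Fix $Y$ and put $u=\max(8R,a_1)$. We average $\pi(Y')$ over the event $a_1'\ge a_1$. The part with $a_1'\ge u$ contributes at most $CM_\tau u^{-k}$, by Eq. (21). The remaining part is empty unless $u=8R$. On it, $a_1'<8R$, and Eq. (17) gives $\pi(Y')\le C_RI(Y')$.

The restricted average is thus at most $Cu^{-k}(M_\tau+C_RI_\tau)$. Using independence, Eq. (18), and $(b-1)k=m$, we find

$$I_{\tau+1}\le C(M_\tau+C_RI_\tau)^{b-1}\Big\langle\int_0^{1/4}\epsilon^{s-1}(\epsilon u)^{-m}\zeta_Y(\epsilon)\,\mathrm d\epsilon\Big\rangle_0 . \tag{25}$$

Split the integral at $\epsilon_*=R/u\le1/8$. The upper part is at most $R^{-m}I(Y)$. For $\epsilon\le\epsilon_*$, Eq. (17) and $\epsilon_*a_1\le R$ give

$$\zeta_Y(\epsilon)\le Ce^{2R}(\epsilon_*/\epsilon)^r\,\zeta_Y(2\epsilon_*).$$

The lower part is therefore at most

$$CR^{-m}e^{2R}\,\frac{\epsilon_*^s\,\zeta_Y(2\epsilon_*)}{s-m-r}.$$

Monotonicity gives $I(Y)\ge(2\epsilon_*)^s\zeta_Y(2\epsilon_*)/s$. Since $e^{2R}2^{-s}=(e^2/8)^R\le1$ and $s-m-r\ge2s/3$, the lower part is also at most $CR^{-m}I(Y)$.

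The average in Eq. (25) is hence at most $CR^{-m}I_\tau$. Dividing by $M_{\tau+1}\ge cM_\tau^b$ proves the lemma. ∎

### Proof of Theorem 2

Define the free-energy cost of an input state by

$$F_\tau(\rho)=\ln\frac{Z_\tau(0)}{Z_\tau(\rho)}\ge0 .$$

*Step 1: Mixed inputs are costly.* In layer one, $K$ is deterministic, with first gap $\beta\Delta$ and $\operatorname{osc}K\le C\beta$. Equations (17) and (18) give $I_1\le C_R\beta^{-s}Z_1(0)$. Equation (15) with $t=1/(\chi\beta)$ gives $M_1\ge c\beta^{-k}Z_1(0)$. As $k\le R$, we have $\xi_1\le C_R\beta^{-2R}$.

Take $R$ so large that $\theta:=2^{b-1}C_1R^{-m}<1$. For sufficiently large $\beta$, depending on $R$, the bracket in Eq. (23) is at most two at $\tau=1$. Induction then gives $\xi_\tau\le\theta^{\tau-1}\xi_1$ for all $\tau$. By monotonicity,

$$Z_\tau(\epsilon)\le s\epsilon^{-s}I_\tau\le s\epsilon^{-s}\xi_\tau Z_\tau(0).$$

Put $\epsilon_\tau=\frac14\theta^{\tau/(2s)}$. For $\beta\ge\beta_1(R)$, a factor $\beta^{-R}$ absorbs all constants, and we obtain

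$$F_\tau(\rho)\ge\frac\tau2\ln\frac1\theta+R\ln\beta\qquad\text{if }\ \|\rho\|\le1-\epsilon_\tau . \tag{26}$$

*Step 2: The mean cost is smaller.* Let $\bar F_\tau$ be the average of $\langle F_\tau(\rho_x)\rangle_\beta$ over $x\in\Lambda_\tau$. The top inputs are pure, so $\bar F_T=0$.

For $1\le\tau<T$ and $x\in\Lambda_{\tau+1}$, condition on all tensors outside the subtree of $x$. This fixes $\rho_x$. Up to a constant, $\beta E$ equals $\operatorname{Tr}(\rho_xY_x)$ plus the terms that cross the two ends of the block. The latter have modulus at most two in total.

The conditional density of $V_x$ is therefore at most $C\prod_yZ_\tau(\rho_y)/Z_{\tau+1}(\rho_x)$, with $y$ running over the children of $x$. The conditional mean of $\exp\sum_yF_\tau(\rho_y)$ is consequently at most

$$C\,\frac{Z_\tau(0)^b}{Z_{\tau+1}(0)}\,e^{F_{\tau+1}(\rho_x)} .$$

We have $\operatorname{osc}Y_y\le C\beta b^\tau$. Equations (15) and (19) with $t=1/(\chi\beta b^\tau)$ then bound the ratio by $C(\beta b^\tau)^m$. Jensen's inequality and an average over $x$ yield

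$$b\bar F_\tau\le\bar F_{\tau+1}+C(\tau+\ln\beta).$$

Iterating from the top gives

$$\bar F_\tau\le C_2(\tau+\ln\beta), \tag{27}$$

where $C_2$ is independent of $R$ and $T$.

Now fix $R$ so large that $\min\{R,\frac12\ln\frac1\theta\}\ge C_2/\delta$. Markov's inequality and Eqs. (26) and (27) show that the expected fraction of sites with $\|\rho_x\|\le1-\epsilon_\tau$ is at most $\delta$.

*Step 3: Nearly pure bonds require large gradients.* For $x\in\Lambda_{\tau+1}$, condition on all tensors except its unitary $U_x$. Let $B$ be the set of $U_x$ for which some child has $\|\rho_y\|>1-\epsilon_\tau$.

A leading eigenvector $\psi$ of $\rho_x$ has weight at least $1/\chi$. On $B$, the vector $V_x\psi$ thus has fidelity at least $1-\chi\epsilon_\tau$ with a state in which one child is unentangled. For each child, these states form a compact submanifold of complex codimension at least one. So $B$ has Haar measure at most $C\epsilon_\tau$.

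Let $\varphi^2\propto e^{-\beta E}$ be the conditional density of $U_x$, and let $d=\chi^{2b}$ be the real dimension of the group. Its Sobolev inequality [21] reads

$$\|\varphi\|^2_{L^{2d/(d-2)}}\le C\big(\|\varphi\|_{L^2}^2+\|\nabla\varphi\|_{L^2}^2\big).$$

Combining it with Hölder's inequality and $\nabla\varphi=-\beta g_x\varphi/2$, we get

$$\int_B\varphi^2\,\mathrm dU_x\le C\epsilon_\tau^{2/d}\Big(1+\beta^2\int\operatorname{Tr}(g_x^\dagger g_x)\,\varphi^2\,\mathrm dU_x\Big).$$

Average over the other tensors and over $x$. By Step 2, the left side becomes at least $1-\delta\ge1/2$. Hence,

$$1+\beta^2G_{\tau+1}(\beta)\ge c\,\theta^{-\tau/(ds)} .$$

Set $\lambda=\theta^{-1/(ds)}>1$. Then $\epsilon_\tau\le\lambda^{-\tau}$, which proves (a). Reducing $c$ to account for the index shift and the first layer proves (b). ∎

### The transition

Consider the layer exponent

$$\gamma(\beta)=\limsup_{\tau\to\infty}\frac1\tau\ln\sup_{T\ge\tau}G_\tau(\beta)$$

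for chains of length $L=b^T$. Theorems 1 and 2 and Eq. (4) immediately give the following.

**Corollary 2.** *For 1D TTNS and a chain (11) with $J<1/\beta_1$,*

$$\gamma(\beta)=\gamma(0)<0\quad\text{for }0\le\beta\le\beta_0,$$

$$0<\ln\lambda\le\gamma(\beta)\le\ln b\quad\text{for }\beta_1\le\beta\le1/J .$$

*In particular, $\gamma$ is not analytic on $(0,\infty)$.*

## V. Discussion

The $(b\eta)^\tau$ law of Miao and Barthel describes a whole high-temperature phase of the TTNS and MERA landscapes. For 1D TTNS and weakly coupled chains, that phase ends at a finite temperature. The top-layer gradient variance is bounded by a negative power of $L$ at small $\beta$, and grows at least as a positive power of $L$ for $\beta_1\le\beta\le1/J$. The transition belongs to the variational ansatz: finite-range chains have no thermal transition themselves [22], and this one occurs even for uncoupled spins.

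By Eq. (4), the mean curvature of the energy with respect to a tensor has the same layer dependence as its gradient variance. A layer-dependent rescaling of step sizes that balances the gradients at Haar initialization therefore increases their imbalance in the cold regime. This suggests adapting the rescaling during the optimization, as is done by preconditioners built from the bond states $\rho_x$ [23].

Our results concern the equilibrium ensemble (2), and do not describe the trajectory of a particular optimizer. We have not determined the growth rate in the cold regime, the order of the transition, or whether there is only one. Lemmas 2 and 3 remain valid for larger $\beta J$, with constants depending on it, but we lack the small initial value of $\xi_\tau$ needed for strongly coupled chains. Whether MERA also have a phase with exploding gradients remains open, since disentanglers break the subtree recursion (18).
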